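# Near-Linear Communication for Orbit Symmetry Breaking in Undirected Multi-Agent Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Morris, Barrett and Pretorius proved that communicating agents can distribute prescribed actions over each orbit of their communication graph, given either unique IDs or random noise. For $n$ agents, they recommend scaling message size times number of rounds as $n^2$. We determine how far this cost can be lowered on connected undirected graphs, for agents that hear each neighbour's broadcast and have unrestricted memory and computation. With IDs alone, electing one leader per orbit costs $\Omega(n^2)$ bits. With noise, observations of polynomial length and failure probability $1/n$, we show that $O(n\log^4 n)$ bits suffice, which is optimal up to the logarithmic factor. Within this budget, the agents compute the whole automorphism group of the network and a canonical labelling. Isomorphism of two unknown connected networks can be decided at the same cost, improving on the $O(n^{3/2}\log n)$ bits per link that follow from recent work on streaming.

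## 1 Introduction

Agents that share a policy and occupy symmetric positions in a communication graph produce the same output, even when their task requires them to act differently. Morris, Barrett and Pretorius [1] study this problem for *graph decision networks* (GDNs), which model communication in multi-agent reinforcement learning by graph neural networks (GNNs). Their Theorems 3 and 5 show that random node initialization (RNI) and unique IDs each allow a GDN to produce any prescribed multiset of actions on every orbit. In this sense the two augmentations are equally expressive.

Both constructions start by computing an identifier for the isomorphism class of the graph rooted at each agent. Such an identifier has $\Omega(n^2)$ bits. Drawing on lower bounds of Loukas [2], the same paper recommends choosing the message size $m$ and the number of rounds $d$ so that $md=\Omega(n^2)$. This is enough to send the entire adjacency matrix over every link. However, tasks such as choosing a leader in each orbit depend only on the symmetries of the graph, so agents might solve them without learning the graph.

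In this paper, we show that agents with noise can do so. On any connected undirected graph, they can compute the automorphism group and a canonical labelling, with high probability, in $O(n\log^3 n)$ rounds of $O(\log n)$-bit broadcasts. We count only transmitted bits: each neighbour's message is heard separately, and local memory and computation are unrestricted. The idea is that a part of the graph which is expensive to describe is also well connected. Its own members can therefore learn it and report only its symmetries, which have a short description.

Lower bounds show that this cost is optimal up to a factor $O(\log^4 n)$, and that IDs alone need quadratic cost. To our knowledge, near-linear bounds for general graphs were previously available only when the network is compared with a graph known in advance [3], or with the help of a prover [4, 5]. For two unknown graphs, the streaming algorithm of [6] gives $O(n^{3/2}\log n)$ bits per link. Related work is discussed further in Appendix A.

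## 2 Background

**Graph Decision Networks.** The agents are the $n$ nodes of a graph $G$, and each node is labelled with an observation. A GDN applies a message-passing GNN with shared parameters, and the output at each node is that agent's action [1]. Throughout, $G$ is simple, undirected and connected, $n\ge2$ is known, and observations are bit strings of length at most a fixed polynomial in $n$. Logarithms are to base 2.

**Orbits and Canonical Labellings.** The group $\operatorname{Aut}(G)$ consists of the permutations of the agents that preserve edges and observations. Its orbits are the *orbits* of $G$. A *canonical labelling* chooses for each $G$ a numbering $\sigma$ of its nodes, such that the numbered graph $\sigma G$ depends only on the isomorphism class of $G$.

**Augmentations.** With *unique IDs* [7], the agents carry the fixed names $1,\dots,n$. With *RNI* [8, 9], each receives independent noise. Our construction uses $O(\log n)$ random bits per agent, which can be read from a single uniform noise coordinate.

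## 3 Communication Cost of Symmetry Breaking

### 3.1 Graph Decision Networks with Bounded Messages

In each of $d$ rounds, every agent broadcasts an $m$-bit function of its state. It then updates its state using the multiset of its neighbours' messages. The *cost* is $md$.

As in Loukas's definition, $m$ is the size of a transmitted message. We do not bound the size of the states or the complexity of the functions. In particular, our upper bounds do not cover architectures that must compress all incoming messages together into $m$ bits.

The constructions in [1] also use a global maximum. A *max readout* lets every agent propose an $m$-bit string in each round, and delivers the largest to everyone. Our lower bounds allow this readout, and our upper bounds do not use it.

### 3.2 Targets

A *target table* $T$ lists graphs up to isomorphism, and assigns to each orbit $\omega$ of each listed graph a multiset of $|\omega|$ labels. A GDN *hits* $T$ on $G$ if the outputs on every orbit simultaneously form the assigned multiset.

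We say that $T$ has *at most $N$ exceptions* if, outside $N$ isomorphism classes, the multiset assigned to $\omega$ is a function of $\omega$ and the permutation group $\operatorname{Aut}(G)$. Two tables that list all connected graphs and have no exceptions are:

- *orbit leaders*, with targets $\{1,0,\dots,0\}$;
- *orbit numbering*, with targets $\{1,2,\dots,|\omega|\}$.

### 3.3 Efficient Graph Decision Networks

**Random Node Initialization.** Our main result is the following.

**Theorem 1.** *There is a GDN with RNI, with $m=O(\log n)$ and $d=O(n\log^3 n)$, that achieves the following on every connected undirected graph $G$, with probability at least $1-1/n$. The agents acquire distinct names, and every agent learns $\operatorname{Aut}(G)$ and the same canonical labelling $\sigma$.*

On success, the graph $\sigma G$ does not depend on the noise. Each agent knows its own row of $\sigma G$, but need not know the other rows. All proofs are given in Appendix B.

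The construction covers $G$ by *pieces*, defined using vertex connectivity, which every isomorphism preserves. The pieces have $O(n\log n)$ vertices in total. A piece of average degree $r$ lies in a region where $\Omega(r)$ words can be exchanged per round, so all pieces can be learned by their own members in near-linear total time. The automorphism group of a piece on $a$ vertices has a description of $O(a\log^2 n)$ bits, which can be sent to everyone. It then remains only to compare the pieces, and this is done by hashing.

**Theorem 2.** *For every target table on connected undirected graphs with at most $N$ exceptions, there is a GDN with RNI of cost $O(n\log^4 n+\log(N+1))$ that hits it on each listed graph with probability at least $1-1/n$.*

*Moreover, two unknown connected undirected $n$-agent networks, joined by one marked link, can decide whether they are isomorphic at cost $O(n\log^4 n)$ with error $O(1/n)$.*

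**Unique Node Identifiers.** IDs cannot replace the noise. The next bound follows from the standard argument of joining two graphs by an edge [10].

**Theorem 3.** *Suppose a GDN with unique IDs uses at most $\rho$ random bits in total. Suppose it elects orbit leaders with probability at least $2/3$ on every connected graph with identical observations and diameter at most 4. Then $md+1=\Omega(n^2/2^\rho)$.*

*Conversely, with IDs and no randomness, cost $O(n^2)$ suffices for every table on connected graphs with identical observations.*

Thus the recommendation $md=\Omega(n^2)$ is exactly right for IDs, while noise lowers the cost of the same task by a factor of almost $n$.

### 3.4 Limits of Random Node Initialization

Both terms in Theorem 2 are needed, apart from the factor $\log^4 n$.

**Theorem 4.** *Allow unique IDs and unlimited shared randomness, and require success probability $2/3$. For all sufficiently large $n$:*

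1. *Electing orbit leaders costs $\Omega(n)$, already on stars with $O(\log n)$-bit observations.*
2. *For each $2\le N\le 2^{n^2}$, some table with at most $N$ exceptions costs $\Omega(\log N)$.*

## 4 Conclusion

Noise and IDs can hit the same targets, but at very different costs. In the model of Section 3.1, orbit leaders require quadratic communication with IDs alone and near-linear communication with noise. For $N\le 2^{n^2}$, the worst-case cost with noise of a table with $N$ exceptions is $n+\log(N+1)$, up to a factor $O(\log^4 n)$.

These are expressivity results. The local computations use exhaustive search, and we make no claim that training finds the protocol. The logarithmic gap remains open. So does the existence of a near-linear protocol for one-way links, or for agents that receive only the sum of their neighbours' messages.

## A Full Background

### A.1 Related Work

With names and $m=O(\log n)$, our model is the broadcast CONGEST model of distributed computing. Loukas [2] proves that outputting the isomorphism class needs quadratic communication. Göös and Suomela [10] prove that locally certifying a nontrivial automorphism needs $\Omega(n^2)$ bits. Theorems 4(2) and 3 respectively adapt these arguments.

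Levi and Medina [3] decide isomorphism to a known graph in $O(n)$ randomized rounds. They compare a fingerprint of the network with fingerprints of all $n!$ relabellings of the known graph, which cannot be done when that graph is unknown. The one-pass isomorphism algorithm of [6] uses $O(n^{3/2}\log n)$ bits of memory. Carrying this memory around a spanning tree gives the bound per link quoted above.

Several ingredients of Theorem 1 have earlier sources:

- Layering edges by connectivity follows Benczúr and Karger [11]. We use $k$-blocks, a notion due to Mader and developed in [12].
- The link between vertex connectivity and broadcast throughput appears in [13]. Lemma 2 is a random network coding argument in the style of [14, 15].
- Our edge sampling follows [16].
- Lemma 3 uses the familiar fact that a few random elements of a permutation group generate its orbits [17].

Our contribution is a canonical decomposition that a network can learn in near-linear time, and its use to compute all symmetries.

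### A.2 Results Used

Besides Menger's theorem, we use two published results.

**Mader's theorem** ([18], Theorem 1.4.3). *For every integer $k\ge1$, a graph of average degree at least $4k$ has a $(k+1)$-connected subgraph.* Such a subgraph has at least $k+2$ vertices.

**Sorting networks** [19]. *Any $q$ items can be sorted by $O(\log q)$ fixed layers of disjoint compare-and-swap operations.*

## B Proofs

We begin with three conventions.

**Words.** A *word* has $b=\Theta(\log n)$ bits, where $b\ge\max(2,\log(n+1))$ is large enough to hold a constant number of names and indices. A message consists of the sender's name and one word or a blank.

**Names and Publishing.** Random temporary names of $O(\log n)$ bits are distinct except with probability $1/(3n)$. In $O(n)$ rounds, the agents flood the least name and build a breadth-first spanning tree rooted at its owner. Any $q$ words can then be *published*, that is, made known to everyone, in $O(n+q)$ rounds by pipelining them up and down the tree. The agents publish the tree and rename themselves $1,\dots,n$.

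**Public Coins.** It suffices to give protocols for named agents with unlimited public coins and error at most $1/(3n)$. This is Newman's argument [20]. There are $2^{\operatorname{poly}(n)}$ named inputs. By Hoeffding's inequality and a union bound, there is a list of $\operatorname{poly}(n)$ coin strings on which the error is at most $2/(3n)$ for every input. The root selects one string using $O(\log n)$ further noise bits and publishes its index. Runs that fail are cut off at the stated round bound.

### B.1 Theorem 1

The proof has four steps:

1. Define a canonical tree of pieces.
2. Give a fast exchange protocol for well-connected sets.
3. Use it to learn each piece among its own members.
4. Publish the symmetries of the pieces and combine them.

#### Step 1: A canonical tree of pieces

Two vertices of a graph $F$ are *$k$-inseparable* if they remain in the same component after any set of fewer than $k$ other vertices is deleted. Adjacent vertices are always $k$-inseparable, and adding edges preserves inseparability. A set is $k$-inseparable if all its pairs are. A *large $k$-block* is a maximal $k$-inseparable set that has at least $2k$ vertices.

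**Lemma 1.** *Let $F$ have $a$ vertices and large $k$-blocks $Y_1,\dots,Y_t$.*

1. *If $t\ge1$, then $\sum_i(|Y_i|-k)\le a-k$.*
2. *Fewer than $4ka$ edges of $F$ are contained in no $Y_i$.*
3. *Consider a sequence of edges of $F$ in which the ends of each edge are not $k$-inseparable in the spanning subgraph formed by the earlier edges. It has fewer than $2ka$ terms.*

*Proof.* (1) We show by induction that every nonempty family of large $k$-blocks with union $U$ satisfies $\sum(|Y|-k)\le|U|-k$. For one block this is an equality.

Otherwise, take distinct blocks $Y,Y'$ in the family. By maximality, some $u\in Y$ and $v\in Y'$ are separated by a set $S$ with $|S|<k$. For every block $Z$, the set $Z\setminus S$ is nonempty and lies in one component of $F-S$. Split the family according to whether this component contains $u$. Both subfamilies are nonempty, and their unions $U_1,U_2$ intersect only inside $S$. By induction, the sum is at most
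$$|U_1|+|U_2|-2k\le |U|-k.$$

(2) Otherwise these edges form a graph of average degree at least $8k$, which has a $(2k+1)$-connected subgraph by Mader's theorem. The vertex set of this subgraph is $k$-inseparable in $F$ and has more than $2k$ elements. It therefore lies in some $Y_i$, a contradiction.

(3) The edges are distinct. If there are at least $2ka$ of them, they contain a $(k+1)$-connected subgraph $J$. Let $uv$ be the last edge of $J$ in the sequence. By Menger's theorem, $J$ contains $k$ internally disjoint $u$–$v$ paths that avoid the edge $uv$. These paths use only earlier edges, so $u$ and $v$ were already $k$-inseparable. ∎

We define a rooted tree whose nodes we call *cells*. Each cell carries a set $X$ of agents and a *rate* $r$, and we refer to a cell by its set. The root carries $V(G)$ and has rate 1. The children of a cell $X$ of rate $r$ are the large $2r$-blocks $Y$ of the induced graph $G[X]$. There are two kinds:

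- If $|Y|>|X|/2$, the child is *heavy* and has rate $2r$.
- Otherwise it is *light* and has rate $r$.

A heavy cell of rate $r$ has at least $2r$ agents, and each light step at least halves the set. Hence the tree has depth at most $2\log n$.

The *piece* $P_X$ has vertex set $X$, and its edges are the edges of $G[X]$ contained in no child. Every edge of $G$ lies in some piece, namely that of a deepest cell containing it. By Lemma 1(2), a cell of rate $r$ satisfies
$$|E(P_X)|<8r|X|.\tag{1}$$

To bound the overlaps, give the root weight $w=n$. Give a child $Y$ of a cell of rate $r$ the weight $w(Y)=|Y|-2r$. Then $|X|/2\le w(X)\le |X|$ for every cell. Rates never decrease down the tree, so a cell $X$ of rate $r$ has $w(X)\ge|X|-2r$. By Lemma 1(1), the weights of its children sum to at most $w(X)$. Consequently, every antichain $\mathcal A$ in the subtree of $X$ satisfies
$$\sum_{Y\in\mathcal A}|Y|\le2|X|.\tag{2}$$
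In particular, the sizes of all cells sum to $O(n\log n)$.

The definition involves no names or choices. Every isomorphism therefore maps cells to cells and pieces to pieces.

#### Step 2: Exchange within an inseparable set

**Lemma 2.** *Let $H$ be a subgraph of $G$ with vertex set $W$. Let $R\subseteq W$ be $r$-inseparable in $H$, with $|W|\le2|R|$, and suppose that all agents of $W$ know $H$, $R$ and $r$. Suppose each agent of $R$ holds a list of at most $2|R|$ words, with at most $16r|R|$ words in total. Then a deterministic protocol of $O(|R|)$ rounds makes all the lists known to all of $R$.*

*Proof.* Agents ignore messages from anyone who is not their neighbour in $H$. An agent's *view* consists of its own list and all the messages it has retained.

First, every agent of $R$ broadcasts its list, which takes $2|R|$ rounds. Then, for $t=260|R|$ rounds, every agent $v\in W$ broadcasts $\phi_{v,j}(\text{view})$ in round $j$. Choose the functions $\phi_{v,j}$, from views to words, independently and uniformly at random.

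Fix two joint inputs that differ at some $x\in R$. Let $D_j$ be the set of agents whose views differ in the two runs after $j$ of the $t$ rounds. These sets are nested, and $D_0$ contains $x$ and all its neighbours in $H$.

Suppose some $y\in R$ lies outside $D_j$. The vertices of $D_j$ with an $H$-neighbour outside $D_j$ separate $x$ from $y$, and they include neither $x$ nor $y$. There are therefore at least $r$ of them. The set $D_j$ fails to grow only if each of these vertices sends the same word in both runs. Given the earlier functions, this has probability at most $2^{-br}$.

If $R\not\subseteq D_t$, then such a failure occurred in at least $t-|W|\ge3t/4$ rounds. Since $br\ge2$, the probability of this is at most
$$2^t\,2^{-3brt/4}\le2^{-brt/4}=2^{-65br|R|}.$$

A joint input is described by at most $M=16r|R|$ pairs of an owner and a word. There are thus at most $((n+1)2^b)^M\le2^{2bM}$ joint inputs, and at most $2^{64br|R|}$ pairs of them. By a union bound, for some choice of the functions, the final view of every agent of $R$ determines the joint input. All agents of $W$ use the lexicographically first such choice. ∎

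We call one run of this protocol an *exchange* in $R$.

#### Step 3: Learning the pieces

A spanning subgraph $H$ of $F$ is a *$k$-certificate* if the ends of every edge of $F$ are $k$-inseparable in $H$. In that case $F-S$ and $H-S$ have the same components whenever $|S|<k$. Hence $F$ and $H$ have the same $k$-inseparable sets and the same large $k$-blocks.

Call the root and the heavy cells *hubs*. The hub of a cell is its nearest ancestor that is a hub, possibly the cell itself. A cell and its hub have the same rate. For each cell $X$ of rate $r$, we will make the following known to all agents of its hub:

- a $2r$-certificate $H_X$ of $G[X]$;
- the children of $X$;
- the piece $P_X$.

We proceed in phases $r=1,2,4,\dots$. In phase $r$, the hubs of rate $r$ are processed one after another. After each phase, the newly found cells and their parents are published, so everyone knows the schedule of the next phase.

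*Exchanges are available.* Lemma 2 applies to every hub $R$ of rate $r$. For the root, take $H$ to be the spanning tree. For a heavy cell, take $W$ to be its parent, so that $|W|<2|R|$, and take $H=H_W$. This is an $r$-certificate of $G[W]$, so $R$ is $r$-inseparable in it. It became known to all of $W$ in the previous phase.

*Generations.* Let $\mathcal F_i$ consist of the cells with hub $R$ at distance $i$ below $R$. There are $O(\log n)$ such generations, and by (2) each has total size at most $2|R|$. We process them in order, starting from $\mathcal F_0=\{R\}$. All cells of one generation are treated simultaneously.

*Certificates.* Start with each $H_X$ edgeless. Call an edge of $G[X]$ *open* if its ends are not $2r$-inseparable in the current $H_X$. The *owner* of an edge is the end with the smaller name, and it can tell whether the edge is open. Repeat the following $O(\log n)$ times:

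1. In one exchange, each agent reports how many open edges it owns in each $X\in\mathcal F_i$ that contains it.
2. For each $X$ that has open edges, the public coins select $s=8r|X|$ of them, independently and uniformly. An edge is specified by its owner and its position in that owner's sorted list.
3. In a second exchange, the owners report the selected edges, without repetitions. These edges are added to $H_X$.

In either exchange, an agent holds at most $\sum_X|X|\le2|R|$ words, and the total is at most $16r|R|$, as Lemma 2 requires.

We claim that one repetition at least halves the expected number of open edges of $X$. Add the $s$ samples one at a time, and let $f_j$ be the fraction of the initially open edges that are still open after $j$ samples. The sequence $f_j$ is nonincreasing. Given the past, sample $j$ is open on arrival with probability $f_{j-1}$. The samples that are open on arrival form a sequence as in Lemma 1(3), with $k=2r$. Therefore
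$$s\,\mathbb E f_s\le\sum_{j=1}^s\mathbb E f_{j-1}\le4r|X|=s/2,$$
which proves the claim.

After $C\log n$ repetitions, an open edge remains with probability at most $n^{2-C}$. If none remains, $H_X$ is a $2r$-certificate. There are $O(n\log n)$ cells, so for a large constant $C$ all certificates are correct except with probability $1/(9n)$.

*Children and pieces.* Every agent of $R$ computes the children of $X$ from $H_X$. This determines $\mathcal F_{i+1}$, and tells each owner which of its edges lie in $P_X$. By (1), one more exchange reports all the pieces of the generation.

*Rounds.* A hub $R$ uses $O(\log^2 n)$ exchanges, and hence $O(|R|\log^2 n)$ rounds. The hubs of one rate form an antichain, so by (2) a phase takes $O(n\log^2 n)$ rounds. There are $O(\log n)$ phases, and publishing the cells adds $O(n\log n)$ rounds in all. The total is $O(n\log^3 n)$.

#### Step 4: Combining the symmetries

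**Lemma 3.** *For a graph $F$ on at most $n$ vertices, there is a list of $O(\log n)$ automorphisms from which $\operatorname{Aut}(F)$ can be recovered without knowing $F$.*

*Proof.* Let $\Gamma=\operatorname{Aut}(F)$ act on ordered pairs of vertices. The edge relation is a union of orbits of this action. Hence $\Gamma$ is exactly the set of permutations that preserve each of these orbits. It suffices to find $O(\log n)$ elements that generate a subgroup with the same orbits on pairs.

Given the elements chosen so far, call the orbits of the subgroup they generate *classes*. Let $z$ be the number of classes minus the number of $\Gamma$-orbits. Each $\Gamma$-orbit contains at most one class that occupies more than half of it. So at least $z$ classes occupy at most half of their orbit.

Fix one pair in each such class. A uniform element of $\Gamma$ moves this pair out of its class with probability at least $1/2$. Some element therefore does so for at least $z/2$ classes. Adding it merges each of these classes with another, which lowers $z$ by at least $z/4$. Initially $z<n^2$, so $O(\log n)$ elements bring it to zero. ∎

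For a cell $X$, let $c_X$ be the lexicographically least adjacency matrix of $P_X$ over all numberings of $X$. Let $\Lambda_X$ be the set of numberings that attain it. Then $\Lambda_X=\lambda\operatorname{Aut}(P_X)$ for any $\lambda\in\Lambda_X$.

The least-named agent of $X$ knows $P_X$. It publishes one such $\lambda$ together with the list from Lemma 3. This takes $O(|X|\log n)$ words per cell, and $O(n\log^2 n)$ rounds in total. Everyone now knows every $\Lambda_X$.

*Sorting.* Next, the agents sort the matrices $c_X$, and separately the observations. These are $O(n\log n)$ items, each with a known holder, and we encode them as strings of a common polynomial length.

Two items are compared by binary search for their first difference. At each step, both holders publish an $O(\log n)$-bit hash of the current prefix, computed with a fresh public random linear map over $\mathbb F_2$. At the end they publish the differing bits, if there are any.

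We perform all comparisons in one layer of a sorting network together. There are $O(\log n)$ layers, each with $O(\log n)$ search steps, and each step publishes $O(n\log n)$ words. Two further layers compare consecutive items to detect ties. Sorting thus takes $O(n\log^3 n)$ rounds. With a large enough constant in the hash length, all tests are correct except with probability $1/(9n)$.

*The summary.* Define the *rank* of an item as the number of distinct smaller items of the same kind. All agents now know the summary $\mathcal S(G)$, which consists of the rank of each agent's observation and the set
$$\{(\operatorname{rank}c_X,\ \Lambda_X): X\text{ a cell}\}.$$
A permutation $g$ of the names acts on summaries by moving the observation ranks and replacing each $\Lambda_X$ by $\Lambda_Xg^{-1}$. Because the tree is canonical,
$$\mathcal S(gG)=g\,\mathcal S(G).\tag{3}$$

We claim that the stabilizer of $\mathcal S(G)$ is $\operatorname{Aut}(G)$. By (3), every automorphism fixes the summary. Conversely, suppose that $g$ fixes it. Then $g$ preserves observations. Moreover, for each cell $X$ there is a cell $X'$ with $c_{X'}=c_X$ and $\Lambda_{X'}=\Lambda_Xg^{-1}$.

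Take $\lambda\in\Lambda_X$ and put $\lambda'=\lambda g^{-1}$. These numberings turn $P_X$ and $P_{X'}$ into the same matrix. Hence $g|_X=(\lambda')^{-1}\lambda$ maps $P_X$ onto $P_{X'}$. The pieces cover all edges, so $g$ maps edges to edges and is an automorphism. Every agent can therefore compute $\operatorname{Aut}(G)$.

Finally, fix a total order on summaries, and let $\sigma$ be the first permutation that minimizes $\sigma\mathcal S(G)$. Suppose $G'=gG$ yields $\sigma'$. By (3), the two minima are taken over the same set, so
$$\sigma'g\,\mathcal S(G)=\sigma\,\mathcal S(G).$$
Thus $\sigma^{-1}\sigma'g\in\operatorname{Aut}(G)$, which gives $\sigma'G'=\sigma G$. So $\sigma$ is a canonical labelling.

The protocol uses $O(n\log^3 n)$ rounds, and its public-coin error is at most $2/(9n)$. ∎

### B.2 Theorem 2

Run the protocol of Theorem 1. Encode $\sigma G$ by concatenating the adjacency row and the padded observation of each agent, in the order given by $\sigma$. Each agent knows its own segment of this string and where it lies.

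Choose a public random $\mathbb F_2$-linear map to $\lceil\log(9n(N+1))\rceil$ bits. Each agent applies it to its own segment, with zeros elsewhere. The results are added up the spanning tree in a pipeline, and the sum is published. This costs $O(n\log n+\log(N+1))$.

The agents compare the sum with the hashes of the canonical forms of the exceptional graphs. A false match has probability at most $1/(9n)$. If there is a true match, the agents know $G$, and hence its targets. If there is no match, they obtain the targets from $\operatorname{Aut}(G)$. In both cases, the agent with the $j$th smallest name in an orbit outputs the $j$th entry of that orbit's multiset, in a fixed order. The total public-coin error is at most $1/(3n)$.

For the second statement, each network computes its own canonical labelling, ignoring the marked link. The networks are isomorphic exactly when their two encoded strings are equal. They test this by comparing $O(\log n)$-bit linear hashes, computed as above from a common seed sent across the link. ∎

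### B.3 Theorem 3

Let $n\ge6$ and $a=\lfloor n/2\rfloor-1$. For graphs $F,F'$ on $a$ vertices, construct $D(F,F')$ as follows. Join a new vertex $\alpha$ to all of $F$, and a new vertex $\beta$ to all of $F'$. Add the edge $\alpha\beta$, subdivided once if $n$ is odd. The *right side* consists of $\beta$ and $F'$, and the *left side* is the rest. Exactly one edge joins the two sides. The IDs are fixed independently of $F$ and $F'$.

This graph has diameter at most 4, and $\alpha,\beta$ are its only vertices of degree $a+1$. They form one orbit if $F\cong F'$, and two singleton orbits otherwise.

Choose one graph from each of the $Q$ isomorphism classes on $a$ vertices. We have
$$\log Q\ge\binom a2-\log a!=\Omega(n^2).$$
For each chosen $F$ and each of the $2^\rho$ random strings, record the following from the run on $D(F,F)$:

- the broadcasts of the two ends of the joining edge;
- the largest readout proposal on each side in each round;
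- whether each of $\alpha$ and $\beta$ becomes a leader.

The full record of $F$ has $2^\rho(4md+2)$ bits.

Suppose two chosen graphs $F\ne F'$ have the same record, and fix a random string. By induction on the rounds, the left side of $D(F,F')$ behaves as in $D(F,F)$, and the right side behaves as in $D(F',F')$. So $\alpha$ and $\beta$ make the same decisions on $D(F,F')$ as on $D(F,F)$. But both must be leaders in the former graph, and exactly one must be in the latter. No random string succeeds on both graphs, which contradicts success probability $2/3$. Hence
$$2^\rho(4md+2)\ge\log Q=\Omega(n^2).$$

For the converse, the agents publish their adjacency rows, packed into $O(n^2/\log n)$ words. This costs $O(n^2)$. Everyone then knows $G$, and the labels are assigned in order of names. ∎

### B.4 Theorem 4

(1) Take a star with $p=\lfloor(n-1)/2\rfloor$ pairs of leaves. The two leaves of pair $i$ observe $(i,x_i)$ and $(i,y_i)$, where $x_i,y_i$ are bits. The centre and any spare leaf have distinct observations of their own. Pair $i$ must contain one leader if $x_i=y_i$, and two leaders otherwise.

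By averaging, we can fix the randomness so that the GDN succeeds on at least $\frac23 4^p$ of these inputs. Consider the transcript consisting of the centre's broadcasts and the readout values, which has $2md$ bits. Given the transcript, each leaf's output is a function of its own bit.

These functions cannot be correct for all four values of $(x_i,y_i)$. Correctness on $(0,1)$ and $(1,0)$ forces both leaves always to be leaders, which is wrong on $(0,0)$. Each transcript therefore accounts for at most $3^p$ successful inputs. Thus
$$2^{2md}\,3^p\ge\tfrac23\,4^p,$$
and $md=\Omega(n)$.

(2) We use the notation of B.3. Put $N'=\min(N,Q-1)$, and choose pairwise non-isomorphic graphs $F_0,\dots,F_{N'}$ on $a$ vertices. Let the table list the graphs $D(F_0,F_j)$ for $1\le j\le N'$, which are pairwise non-isomorphic. Assign the label $j$ to the singleton orbit $\{\alpha\}$, and the label 0 to all other agents. This table has at most $N$ exceptions.

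Fix the randomness so that the GDN succeeds for at least $2N'/3$ values of $j$. The output of $\alpha$ is then determined by the broadcasts of $\beta$ and the readout values. Hence $2^{2md}\ge2N'/3$. Since $\log Q=\Omega(n^2)$ and $2\le N\le2^{n^2}$, this gives $md=\Omega(\log N)$. ∎
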